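# Acceleration under Similarity at the Optimal Rate of Each Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ agents on a fixed graph who minimize a $\mu$-strongly convex average of $\beta$-similar losses, plus a convex regularizer. The known communication bounds multiply $\sqrt{\beta/\mu}\,\log(1/\varepsilon)$ by the inverse square root of the spectral gap or by the diameter. Both can be polynomially too large on the same graph. We define a quantity $\mathcal T$ from the graph and $\beta/\mu$, and show that on **every** connected graph the optimal number of rounds for span algorithms is $\Theta(\mathcal T\log(1/\varepsilon))$, with universal constants, up to an additive term independent of $\varepsilon$. This holds whenever the average loss has a continuous Hessian, and the smoothness constant plays no role. Without a Hessian, and without the additive term, we lose at most a factor $O(\sqrt{\log m})$. On planar and other minor-free graphs we lose only a constant, using one vector per message.

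## 1 INTRODUCTION

The subject of this paper is the problem

$$\min_{x\in\mathbb R^d}\ u(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\frac1m\sum_{i=1}^m f_i(x).\tag{P}$$

The loss $f_i$ is private to agent $i$, and the regularizer $r$ is public. The agents occupy the nodes of a connected graph of diameter $D$ and exchange vectors with their neighbors in synchronous rounds. The leading example is empirical risk minimization, where $f_i$ is the risk on the data of agent $i$.

**Saving rounds through similarity:** When the data sets resemble one another, the differences $f_i-f$ are $\beta$-smooth with $\beta$ far below the smoothness constant $L$ of $f$. Write $q=\beta/\mu$. Tian, Scutari, Cao and Gasnikov (2022) proved that their method `ACC-SONATA` solves (P) in

$$O\Big(\sqrt{\tfrac{q}{1-\rho}}\,\log\big(2+\tfrac L\beta\big)\,\log(2q)\,\log\tfrac1\varepsilon\Big)\tag{1}$$

rounds, where $1-\rho$ is the spectral gap of the gossip matrix. They also matched (1), up to logarithms, by a lower bound on a weighted path.

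**Dependence on the network:** A lower bound on a path says little about other graphs. A few remote agents can make both $D$ and $1/(1-\rho)$ large. Under similarity, however, these agents hold little curvature information that the others lack, so it should be unnecessary to wait for them at every step. This leads to the following question.

> On a given graph, how many rounds does (P) require under similarity, when $L/\beta$ is arbitrarily large?

**Table 1.** Coefficient of $\log(1/\varepsilon)$ in the number of rounds, up to constants. Here $\bar D$ is the root-mean-square distance between two agents.

| Method | Setting | Coefficient |
|---|---|---|
| `ACC-SONATA` (Tian et al., 2022) | composite | $\sqrt{q/(1-\rho)}\,\log(2+L/\beta)\log(2q)$ |
| Accelerated-SPDO (Takezawa et al., 2025) | $r=0$ | $\sqrt{q/(1-\rho)}\,\log(L/\mu)$ |
| Kovalev et al. (2022), on a spanning tree | $r=0$ | $D\sqrt q$ |
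| **Theorem 9(ii)** | composite, $f\in C^2$ | $\mathcal T=O\big(\min\{\sqrt{q/(1-\rho)},\ D+\bar D\sqrt q\}\big)$ |
| **Theorem 10** | composite, minor-free graph, one vector per message | $\mathcal T$ |
| **Lower bound, Theorem 5** | every graph | $\mathcal T$ |

### 1.1 Contributions

**(i) Algorithm design:** Our method, `CORE-ACC`, runs an accelerated proximal iteration on a well-connected *core* of the graph. Distant agents report gradients late, at predicted points, and the prediction errors are corrected afterwards.

**(ii) Analysis:** The main obstacle is that a disagreement of size $\delta$ between agents can change their gradients by $L\delta$. We construct *contrast maps*, which cancel the common part $f$ and leave an error $O(\beta\delta)$. We also overlap all the inner loops in time, which removes the logarithmic cost of solving each subproblem accurately.

**(iii) Guarantees:** Theorems 5 and 9 determine the coefficient of $\log(1/\varepsilon)$ for every graph, every $\beta\ge\mu$ and every $L\ge\mu+\beta$. Up to a constant it never exceeds the coefficient in (1). It can be smaller than all the earlier entries of Table 1 by a factor $m^{1/3}$. The $f_i$ need not be convex.

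The results have the following limits.

- We count rounds. The general method sends many vectors per message, as the oracle model of Tian et al. permits. The one-vector version is optimal within $O(\log m)$ on general graphs.
- The agents know the graph, and the assumptions on the losses hold on $\mathbb R^d$ rather than only on $\operatorname{dom}r$.
- For nonquadratic $f$ at moderate accuracy, a gap of at most $O(\min\{\sqrt{\log m},\log(2+L/\beta)\})$ remains.

### 1.2 Related Works

• **Similarity:** Local preconditioning goes back to `DANE` (Shamir et al., 2014). With a server, the lower bound of Arjevani and Shamir (2015) was matched by Kovalev et al. (2022). On mesh networks the closest results are those of Sun et al. (2022), Tian et al. (2022), Cao et al. (2025) and Takezawa et al. (2025). The last of these needs only average similarity. All four describe the network by its spectral gap.

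• **Network parameters:** Scaman et al. (2017) proved a spectral lower bound on paths. They also proved a diameter lower bound, whose instance concentrates the curvature on two agents. Optimality on each graph is the goal of Haeupler et al. (2021) for combinatorial problems, and of Tyurin (2026) for nonconvex stochastic problems with limited bandwidth.

We use the spread constant of Alon et al. (1998) and the fastest mixing process of Sun et al. (2006). Approximation of the averaging projection by local matrices, and extraction of an expanding core, appear in the theory of asymptotic expanders (Khukhro et al., 2021). Olesker-Taylor and Zanetti (2021) speed up mixing by changing the stationary law.

• **Techniques:** Our outer loop combines online-to-batch acceleration (Cutkosky, 2019) with optimism under delay (Flaspohler et al., 2021; Hsieh et al., 2022). Its analysis uses weighted quadratic inequalities, in the manner of Lessard et al. (2016). Gürbüzbalaban et al. (2026) study acceleration under one fixed delay. Our inner loop is a tracking scheme of the `SONATA` type (Sun et al., 2022). Running its copies concurrently is a form of waveform relaxation (Lelarasmee et al., 1982).

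## 2 SETUP AND BACKGROUND

**Assumption 1.**

1. The function $r$ is proper, closed and convex.
2. Each $f_i$ is differentiable on $\mathbb R^d$, and $f$ is $\mu$-strongly convex.
3. Each $h_i\triangleq f_i-f$ has a $\beta$-Lipschitz gradient, with $\beta\ge\mu>0$.

Let $x^\star$ be the solution, $u^\star=u(x^\star)$, and $\|x^\star\|\le R$. We fix $0<\varepsilon\le\mu R^2$ and put

$$\Lambda=\log(m\beta R^2/\varepsilon).$$

An *$\varepsilon$-solution* is one point $x$, held by all agents, with $u(x)-u^\star\le\varepsilon$.

**Definition 2.** A number $R_f\in(0,\infty]$ is a *quadratic radius* of $f$ if, for some matrix $H$, the map $x\mapsto\nabla f(x)-Hx$ is $\beta$-Lipschitz on the ball of radius $R_f$ around $x^\star$.

Every $f\in C^2$ has a quadratic radius. One can take $R_f=\beta/M$ if the Hessian is $M$-Lipschitz, and $R_f=\infty$ if $f$ is quadratic.

We write $\operatorname{prox}_\varphi(z)=\arg\min_x\{\varphi(x)+\frac\lambda2\|x-z\|^2\}$. Suppose $\varphi-r$ is a convex combination of the $f_i$ and $\lambda\ge2\beta$. Then this map is well defined and $2$-Lipschitz, because $\varphi+\frac\beta2\|\cdot\|^2$ is convex.

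**Network model:** The graph is undirected and connected, with $m\ge2$ nodes and distance $\operatorname{dist}$. The symbols $\mathbb E$ and $\operatorname{Var}$ refer to independent uniform agents $i,j$. Thus $\bar D^2=\mathbb E\operatorname{dist}(i,j)^2$.

A matrix has *range* $t$ if its $(i,j)$ entry vanishes whenever $\operatorname{dist}(i,j)>t$. It can then be applied in $t$ rounds. Let $J=\mathbf 1\mathbf 1^\top/m$. A *gossip matrix* $W$ is symmetric, nonnegative and stochastic, has range $1$, and satisfies $\rho=\|W-J\|<1$. Let $\mathrm{Lip}$ be the set of $\phi\in\mathbb Z^m$ that change by at most $1$ along each edge.

**Definition 3.**

- $t_\star$ is the least integer $t$ such that some matrix of range $t$ lies within $1/20$ of $J$ in operator norm.
- $s_q$ is the least $s>0$ such that $\mathbb E\cosh\big((\phi_i-\phi_j)/s\big)\le1+1/q$ for all $\phi\in\mathrm{Lip}$.
- $\sigma^2=\max_{\phi\in\mathrm{Lip}}\operatorname{Var}\phi$ is the spread constant.
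- $\hat\sigma$ is the least number for which some probability vector $\omega$ on the edges satisfies $\operatorname{Var}x\le\hat\sigma^2\sum_{\{i,j\}}\omega_{ij}(x_i-x_j)^2$ for all $x\in\mathbb R^m$.

Finally,

$$\mathcal T=t_\star\sqrt q+s_q,\qquad \hat{\mathcal T}=\hat\sigma\sqrt q+s_q .$$

The first term of $\mathcal T$ is the cost of averaging over most of the network. The second is the cost of the remote agents.

**Proposition 4.**

(a) We have $1\le t_\star\le D\le3s_q\log m$, $\ \hat\sigma\ge1/2$, and $\sigma\sqrt q\le s_q\le\max\{D,\sigma\sqrt{2q}\}$.

(b) For every gossip matrix, both $\mathcal T$ and $\hat{\mathcal T}$ are $O\big(\min\{\sqrt{q/(1-\rho)},\ D+\bar D\sqrt q\}\big)$.

(c) We have $\hat{\mathcal T}=O(\sqrt{\log m}\;\mathcal T)$.

The proof is in Appendix D. All unspecified constants are universal.

### 2.1 Lower Complexity Bounds on Every Graph

A *span algorithm* builds its points from local gradients, Hessian operations, proximal steps and vectors received from neighbors. Appendix A gives the formal definition and proves the next result. Our methods belong to this class.

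**Theorem 5.** Fix a connected graph, $\beta\ge\mu>0$ and an integer $N\ge0$. There is an instance of (P) with $r=0$, $x^\star\ne0$ and quadratic losses satisfying $\mu I\preceq\nabla^2f_i\preceq(\mu+\beta)I$, such that every point held by a span algorithm after $N$ rounds obeys

$$\|x-x^\star\|\ge(mq)^{-C}e^{-CN/\mathcal T}\|x^\star\|.$$

Consequently, $\Omega(\mathcal T\Lambda)$ rounds are necessary when $\varepsilon\le(mq)^{-C'}\mu R^2$.

The instance is $\beta$-similar and has $R_f=\infty$.

### 2.2 A Building Block: A Proximal Method with Delays

Give each agent $i$ a *proxy* $a(i)\in[m]$ and an integer delay $\tau_i\ge1$. Put

$$f_0=\mathbb E f_{a(i)},\qquad g_i=f_i-f_{a(i)}.$$

Then $f=f_0+\mathbb Eg_i$, and each $\nabla g_i$ is $2\beta$-Lipschitz. We use the following parameters, whose constants are not optimized:

$$A=10^4,\quad\theta=\frac1{2000\sqrt q},\quad\alpha=1-e^{-\theta},\quad c_i=A\beta(e^{\theta\tau_i}-1),\quad\lambda=\frac{\mu(1-\alpha)+2\,\mathbb Ec_i}{\alpha}.$$

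Note that $\lambda\ge2A\beta$ and $\mathbb Ec_i/\lambda\le\alpha/2$.

**Algorithm 1** (`DELAYED-PROX`). Set $x^k=x^0$ for $k\le0$. For all $k$, write

$$
\begin{aligned}
w^k&=x^{k-1}+(x^k-x^{k-1})/\alpha, & v_i^k&=w^{k-\tau_i}+\tfrac1{\tau_i}\textstyle\sum_{j=1}^{\tau_i}w^{k-j},\\
y_i^k&=(1-\alpha)^{\tau_i}x^{k-\tau_i}+\big(1-(1-\alpha)^{\tau_i}\big)w^{k-\tau_i}, & e_i^k&=\nabla g_i(x^k)-\nabla g_i(y_i^k).
\end{aligned}
$$

For $k=1,2,\dots$, perform these steps.

- **(S.1) Momentum:** $z^k=x^{k-1}-\lambda^{-1}\,\mathbb E\,c_i(2x^{k-1}-v_i^k)$.
- **(S.2) Delayed gradients:** $p_i^k=\nabla g_i(y_i^k)+e_i^{k-\tau_i}$.
- **(S.3) Proximal step:** $x^k=\operatorname{prox}_{f_0+r}(z^k-\lambda^{-1}\mathbb Ep_i^k)$.

The point $y_i^k$ is a prediction of $x^k$. The vector $p_i^k$ depends only on the iterates $x^j$ with $j\le k-\tau_i$.

**Proposition 6.** Suppose Assumption 1 holds, $\|x^0-x^\star\|\le R$, and

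$$\mathbb E(e^{\theta\tau_i}-1)^2\le\frac1{3Aq}.\tag{2}$$

Then $\|x^k-x^\star\|^2\le Cq\,e^{-\theta k}R^2$ for all $k\ge0$. Moreover, all the points $w^k,x^k,y_i^k$ lie within $B\triangleq CqR$ of $x^0$.

Condition (2) constrains an average, so a few delays may be long.

## 3 ACCELERATION ON A CORE

For a positive probability vector $\pi$ on $S\subseteq[m]$ and an array $X=(X_l)_{l\in S}$ of vectors, put

$$\|X\|_\pi^2=\sum_l\pi_l\|X_l\|^2,\qquad \Pi X=\sum_l\pi_lX_l,\qquad \nabla h(X)=(\nabla h_l(X_l))_{l\in S}.$$

We identify a vector with the corresponding constant array.

**Definition 7.** A *core of latency $t$* consists of $S$, $\pi$, a matrix $K\in\mathbb R^{S\times S}$ and a *contrast map* $\Gamma$ on arrays. Both $K$ and $\Gamma$ can be applied within $t$ rounds, and:

- **(C1)** $K\Pi=\Pi K=\Pi$ and $\|K-\Pi\|_\pi\le1/15$.
- **(C2)** At least $3m/4$ nodes are *heavy*, meaning that $\pi_l\ge1/(8m)$.
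- **(C3)** $\Pi\Gamma(X)=0$, and $\|\Gamma(X)-(I-K)^2\nabla h(x)\|_\pi\le8\beta\|X-x\|_\pi$ for all arrays $X$ and vectors $x$.

**Lemma 8.** Under Assumption 1, every connected graph has:

(i) a core of latency $O(\hat\sigma)$;

(ii) a core of latency $O(t_\star)$, with the inequality in (C3) restricted to $\|x-x^\star\|+\sqrt{3m}\,\|X-x\|_\pi\le R_f$, if $f$ has quadratic radius $R_f$;

(iii) a core of latency $O(t_\star\log(2+L/\beta))$, if $f$ is $L$-smooth.

Given a core, let $t$ be the larger of its latency and $\lceil s_q/\sqrt q\rceil$. Assign proxies one agent at a time, choosing as $a(i)$ a nearest heavy node that so far serves fewer than four agents. At most $m/4$ nodes ever become full, so the set $S'$ of heavy nodes that never do has at least $m/2$ elements. Define

$$\tau_i=1+\lfloor\operatorname{dist}(i,S')/t\rfloor,\qquad\nu_l=\frac{|a^{-1}(l)|}{m\pi_l},\qquad Z_l^k=z^k-\frac1{\lambda m\pi_l}\sum_{i:\,a(i)=l}p_i^k.\tag{3}$$

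Then $\operatorname{dist}(i,a(i))\le t\tau_i$, $\ 0\le\nu_l\le32$, and $f_0=\sum_l\pi_l\nu_lf_l$. Step (S.3) becomes $x^k=\operatorname{prox}_{f_0+r}(\Pi Z^k)$.

**Algorithm 2** (`CORE-ACC`). The input is a common point $x^0$ and an integer $N$. Time is divided into *slots* of $2t$ rounds.

**(S.0) Normalization.** Compute $\nabla f(x^0)$ along a spanning tree, and subtract $\langle\nabla h_i(x^0),\cdot\rangle$ from each $f_i$. From now on $\nabla h_i(x^0)=0$.

**(S.1) Concurrent inner loops.** For each $k=1,\dots,N$, run

$$
\begin{aligned}
Y^{k,n}&=Y^{k,n-1}-(I-K)^2Y^{k,n-1}+\Gamma(X^{k,n-1})/\lambda, & Y^{k,0}&=0,\\
U_l^{k,n}&=Z_l^{k,n}-\nu_lY_l^{k,n},\\
V^{k,n}&=KV^{k,n-1}+U^{k,n}-U^{k,n-1}, & V^{k,0}&=U^{k,0},\\
X_l^{k,n}&=\operatorname{prox}_{f_l+r}(Y_l^{k,n}+V_l^{k,n}).
\end{aligned}
$$

Iteration $n\ge0$ of loop $k$ ends with slot $10k+n$. Node $l$ forms $Z_l^{k,n}$ from the formula for $Z_l^k$, replacing each $x^{k-j}$ with $1\le j<k$ by its own estimate $X_l^{k-j,\,n+9j}$.

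**(S.2) Output.** After slot $11N$, compute and broadcast $\hat x=\Pi X^{N,N}$.

**Algorithm rationale:** Loop $k$ computes increasingly accurate estimates of the iterate $x^k$ of Algorithm 1, while the earlier loops keep refining its input. The estimate $X^{k-j,n+9j}$ is ready $j$ slots before it is needed. The term $p_i^k$ involves only $j\ge\tau_i$, which leaves time for a round trip between $a(i)$ and $i$. The schedule is therefore feasible and takes $O(D+tN)$ rounds. A message contains $O(mN)$ vectors.

### 3.1 Convergence Analysis

**Theorem 9.** Let Assumption 1 hold on any connected graph. At most two runs of `CORE-ACC`, followed by one proximal step, produce an $\varepsilon$-solution of (P) within each of the following numbers of rounds.

(i) With no further assumption: $O(\hat{\mathcal T}\Lambda)$.

(ii) If $f$ has quadratic radius $R_f$:
$$O\Big(\mathcal T\Lambda+\hat{\mathcal T}\log\big(mq\,(2+R/R_f)\big)\Big).$$
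The second term is absent when $f$ is quadratic.

(iii) If $f$ is $L$-smooth: $O\big(\mathcal T\Lambda\log(2+L/\beta)\big)$.

By Proposition 4, part (i) already removes both extra logarithms from (1), and it is within $O(\sqrt{\log m})$ of optimal on every graph. The leading term of part (ii) matches Theorem 5 up to a universal constant. Neither part involves $L$.

**One vector per message:** Let $t_{\rm med}$ be the least radius of a ball that contains more than half of the agents. Algorithm 1 can be run directly at the center of such a ball.

**Theorem 10.** Under Assumption 1, an $\varepsilon$-solution can be computed in $O\big((t_{\rm med}\sqrt q+s_q)\Lambda\big)$ rounds. Each link carries at most one vector per direction per round, and $O(\sqrt q\,\Lambda)$ vectors in total. The number of rounds is $O(\mathcal T\Lambda\log m)$ on every graph. It is at most $C_h\mathcal T\Lambda$ on graphs with no $K_h$ minor, where $C_h$ depends only on $h$.

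## 4 AN EXAMPLE

Attach a path of $\ell=\lfloor m^{1/3}\rfloor$ nodes to a clique on the other $m-\ell$ nodes. Then $D=\ell+1$, $\bar D=O(1)$ and $t_{\rm med}=1$.

Let $\phi$ be the distance to the clique, so that $\operatorname{Var}\phi=\Omega(\ell^3/m)$. Every gossip matrix satisfies

$$(1-\rho)\operatorname{Var}\phi\le\frac1{2m}\sum_{i,j}W_{ij}(\phi_i-\phi_j)^2\le\frac\ell m .$$

Hence $(1-\rho)^{-1/2}=\Omega(\ell)$ for every choice of weights, and all the earlier coefficients in Table 1 are $\Omega(\ell\sqrt q)$. Theorems 9 and 10 give $O(\ell+\sqrt q)$. The saving is of order $m^{1/3}$ once $q\ge m^{2/3}$.

---

# Supplementary Material

Appendix A proves the lower bound. Appendix B proves Proposition 6, Lemma 8 and Theorem 9. Appendix C treats the one-vector method, and Appendix D compares the network parameters.

## A LOWER COMPLEXITY BOUNDS ON EVERY GRAPH

**Definition 11** (Span algorithm). Agent $i$ holds a subspace $\mathcal M_i$, initially $\{0\}$. Between rounds it may, finitely many times, adjoin a vector of the form

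$$\nabla f_i(x),\qquad(\nabla^2f_i(x)+cI)^{\pm1}x',\qquad\operatorname{prox}_{f_i+r}(x)\quad\text{or}\quad\operatorname{prox}_r(x).$$

Here $x,x'\in\mathcal M_i$, and the scalars $c,\lambda$ are arbitrary provided the expression is defined. In a round, each agent adds its neighbors' subspaces to its own.

This is the basis-free form of the oracle of Tian et al. (2022), with multiples of $I$ in place of their diagonal matrices.

### A.1 The Hard Instance

A *layering of depth $t\le D$* gives each agent an orthogonal decomposition $\mathbb R^n=\bigoplus_{s=0}^tE_{i,s}$, such that $E_{i,s}\perp E_{j,s'}$ whenever $i,j$ are neighbors and $|s-s'|\ge2$. Let $T_i$ be the symmetric matrix that acts as multiplication by $s$ on $E_{i,s}$. For a unit vector $\xi\in\mathbb R^n$, put

$$\Psi(\zeta)=\mathbb E\,\xi^\top e^{\zeta T_i}e^{-\zeta T_j}\xi\quad(\zeta\in\mathbb C),\qquad\gamma=(1+2/q)^2.$$

The function $\Psi$ is entire and even.

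**Lemma 12.** Suppose $\Psi(\zeta)=\gamma$. Then there is an instance of the type in Theorem 5 on which every point held after $N$ rounds satisfies

$$\|x-x^\star\|\ge\frac{e^{-|\zeta|(N+D)}}{2q\sqrt{2(N+D)+1}}\,\|x^\star\|.$$

*Proof.* Take $M>2(N+2t)$. Index the standard basis $e_k$ of $\mathbb R^M$ modulo $M$, with $-M/2<k\le M/2$. Let $\xi_{i,s}$ be the projection of $\xi$ on $E_{i,s}$. Define isometries $U_i:\mathbb R^M\to\mathbb R^n\otimes\mathbb R^M$ by $U_ie_k=\sum_s\xi_{i,s}\otimes e_{k-s}$. For $x=(a,b)$, set

$$f_i(a,b)=\frac\beta4\|a-U_ib\|^2+\frac\mu2\|x\|^2-b_0 .$$

The Hessians lie between $\mu I$ and $(\mu+\beta)I$, and $0<\|x^\star\|\le1/\mu$.

*What the agents can reach.* Let

$$\mathcal V_{i,k}=\Big(\bigoplus_sE_{i,s}\otimes e_{k-s}\Big)\times\mathbb Re_k.$$

Each $\mathcal V_{i,k}$ is invariant under $\nabla^2f_i$, and $\nabla f_i(0)\in\mathcal V_{i,0}$. For neighbors $i,j$, the layering gives $\mathcal V_{j,k}\subseteq\mathcal V_{i,k-1}+\mathcal V_{i,k}+\mathcal V_{i,k+1}$. By induction, $\mathcal M_i\subseteq\sum_{|k|\le N}\mathcal V_{i,k}$ after $N$ rounds. In particular, every point held has $b_k=0$ for $|k|>N$.

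*The tail of the solution.* Put $\bar U=\mathbb EU_i$ and $P=I-\gamma^{-1}\bar U^\top\bar U$, so that $\|P\|\le1$. Eliminating $a$ from the optimality conditions gives $(\beta/2+\mu)Pb^\star=e_0$.

Write $\Psi(\zeta)=\sum_{|k|\le t}\psi_ke^{\zeta k}$. The matrix $\bar U^\top\bar U$ is circulant, with entries

$$\psi_{k-k'}=\mathbb E\sum_{s-s'=k-k'}\langle\xi_{i,s},\xi_{j,s'}\rangle .$$

Let $p_k=e^{\zeta k}$ for $|k|\le N+t$, and $p_k=0$ otherwise. Since $\Psi(\zeta)=\gamma$, we have $(Pp)_k=0$ for $|k|\le N$. Therefore

$$1=p^\top e_0=(\beta/2+\mu)\sum_{|k|>N}(Pp)_k\,b_k^\star\le2\beta\,\|p\|\,\|x-x^\star\|.$$

The claim follows from $\|p\|\le\sqrt{2(N+D)+1}\,e^{|\zeta|(N+D)}$ and $\|x^\star\|\le1/\mu$. ∎

### A.2 Proof of Theorem 5

It suffices to find a layering and a root of $\Psi=\gamma$ with $|\zeta|=O(1/\mathcal T)$. Indeed, $\sqrt{2(N+D)+1}\le\sqrt{\mathcal T}\,e^{(N+D)/\mathcal T}$, and Proposition 4 gives $D\le3\mathcal T\log m$ and $\mathcal T=O(m\sqrt q)$. Lemma 12 then yields the distance bound. The bound on rounds follows by scaling the linear term so that $\|x^\star\|=R$ and using strong convexity.

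We give one layering for each term of $\mathcal T$, and use the one for the larger term.

**The term $s_q$.** Choose $\phi\in\mathrm{Lip}$ attaining equality in the definition of $s_q$, with $\min\phi=0$. Take $n=1$ and $T_i=\phi_i$. Then $\Psi-1$ is a power series in $\zeta^2$ with nonnegative coefficients, and $\Psi(1/s_q)=1+1/q$. Hence $\Psi(3/s_q)\ge1+9/q\ge\gamma$, and there is a root in $(0,3/s_q]$.

**The term $t_\star\sqrt q$.** Let $t=t_\star$. The distance from $J$ to the space of matrices of range $t-1$ exceeds $1/20$. By duality, there is a matrix $Y$ of nuclear norm one, orthogonal to that space, with $\langle Y,J\rangle>1/20$. Its singular value decomposition gives $y_i,z_j\in\mathbb R^m$ with $mY_{ij}=\langle y_i,z_j\rangle$ and

$$\mathbb E\|y_i\|^2=\mathbb E\|z_j\|^2=1,\qquad\langle\bar y,\bar z\rangle>\tfrac1{20},\qquad y_i\perp z_j\ \text{ if }\operatorname{dist}(i,j)<t.$$

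Here bars denote averages.

Put $F_i(s)=\operatorname{span}\{z_j:\operatorname{dist}(i,j)\le s\}$ for $s<t$, and $F_i(t)=\mathbb R^m$. For neighbors, $F_j(s)\subseteq F_i(s+1)$ when $s<t$. So the spaces $E_{i,s}=F_i(s)\cap F_i(s-1)^\perp$ form a layering, with $T_iz_i=0$ and $T_iy_i=ty_i$.

Let $v$ be the top eigenvalue of $\mathbb E(T_i-\bar T)^2$, and let $\xi$ be a unit eigenvector for it. By Cauchy–Schwarz,

$$t\langle\bar y,\bar z\rangle=\mathbb E\langle y_i,(T_i-\bar T)\bar z\rangle+\mathbb E\langle(\bar T-T_i)\bar y,z_i\rangle\le2\sqrt v .$$

Thus $v\ge t^2/1600$.

Replacing every $T_i$ by $T_i-\frac t2I$ leaves $\Psi$ unchanged. Expanding the exponentials then gives

$$\Psi(\zeta)=1+v\zeta^2+\cdots,\qquad|\Psi(\zeta)-1|\le\cosh(t|\zeta|)-1.$$

Let $\delta=\sqrt{\gamma-1}\le3/\sqrt q$. Suppose that $G=(\gamma-\Psi)/\delta^2$ has no zero in the disc $|\zeta|\le c\delta/t$. On that disc,

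$$|G|\le1+\frac{\cosh(c\delta)-1}{\delta^2}\le1+\frac{\cosh(3c)-1}9\le e^{3c}.$$

So $\log G$ is analytic there, vanishes at $0$, and has real part at most $3c$. By Carathéodory's inequality, its $k$th Taylor coefficient times the $k$th power of the radius is at most $6c$ in modulus. For $k=2$ this reads $vc^2/t^2\le6c$, so $c\le9600$. Hence there is a root with $|\zeta|\le3\cdot10^4/(t_\star\sqrt q)$. ∎

## B PROOF OF THEOREM 9

### B.1 Sketch of the Proof

- **Step 1** proves that Algorithm 1 converges and that the delays (3) satisfy (2).
- **Step 2** constructs the cores and their contrast maps.
- **Step 3** shows that the concurrent loops converge geometrically to the iterates of Algorithm 1, uniformly in $k$.

Section B.5 combines the three steps.

### B.2 Step 1: Delays and Outer-Loop Convergence

**Lemma 13.** Let $f_0$ be a convex combination of the $f_i$, and let $g=f-f_0$, $\lambda\ge6\beta$ and $\|x-x^\star\|\le R$. Put

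$$x^+=\operatorname{prox}_{f_0+r}\big(x-\nabla g(x)/\lambda\big),\qquad s=\lambda(x-x^+)+\nabla g(x^+)-\nabla g(x).$$

Then $s\in\partial u(x^+)$, $\ \|s\|\le3\lambda R$, and $u(x^+)-u^\star\le\frac23\lambda R^2$.

*Proof.* The inclusion is the optimality condition for $x^+$. With $\delta=\|x^+-x\|$, we have $\|s\|\le\frac43\lambda\delta$ and $\langle s,x^+-x\rangle\le-\frac23\lambda\delta^2$. Hence

$$0\le u(x^+)-u^\star\le\langle s,x^+-x^\star\rangle\le-\tfrac23\lambda\delta^2+\tfrac43\lambda\delta R\le\tfrac23\lambda R^2.$$

This also gives $\delta\le2R$, and so the bound on $s$. ∎

**Proof of Proposition 6.** Translate so that $x^\star=0$. The function $\tilde u=u-u^\star-\frac\mu2\|\cdot\|^2$ is convex, nonnegative and zero at the origin.

Fix $N\ge1$. For sequences that are constant on $k\le0$, define

$$\langle a,b\rangle_N=\sum_{k\le N}e^{\theta k}\langle a^k,b^k\rangle,\qquad(\mathsf Sa)^k=a^{k-1}.$$

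Since $\|\mathsf S^ja\|_N^2\le e^{\theta j}\|a\|_N^2$,

$$\langle(I-\mathsf S^j)a,a\rangle_N\ge\tfrac12\|(I-\mathsf S^j)a\|_N^2-\tfrac12(e^{\theta j}-1)\|a\|_N^2.\tag{4}$$

The choice of $\lambda$ gives

$$\lambda(x^k-x^{k-1})+2(\mathbb Ec_i)x^{k-1}=\mu(w^k-x^k)+2(\mathbb Ec_i)w^k.$$

Also, $p_i^k=\nabla g_i(x^k)-e_i^k+e_i^{k-\tau_i}$. So for $k\ge1$ the optimality condition of (S.3) provides $s^k\in\partial\tilde u(x^k)$ with

$$s^k+\mu w^k+\mathbb EQ_i^k=0,\qquad Q_i=(I-\mathsf S^{\tau_i})(c_iw-e_i)+\frac{c_i}{\tau_i}\sum_{j=1}^{\tau_i}(I-\mathsf S^j)w.\tag{5}$$

For $k\le0$ we have $Q_i^k=0$. We pair (5) with $w$ and bound the terms separately.

*The delayed terms.* Drop the index $i$, and put

$$\eta=e^{\theta\tau}-1,\qquad\Delta=\frac1\tau\sum_{j=1}^\tau\|(I-\mathsf S^j)w\|_N^2 .$$

Unrolling $x^k=(1-\alpha)x^{k-1}+\alpha w^k$ gives

$$x-y=\alpha\sum_{j=1}^\tau\big((1-\alpha)\mathsf S\big)^{\tau-j}(I-\mathsf S^j)w .$$

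The operator $(1-\alpha)\mathsf S$ is nonexpansive for $\|\cdot\|_N$, so $\|e\|_N\le2\beta\alpha\tau\sqrt\Delta$. Using $\alpha\tau e^{\theta\tau/2}\le\eta$ and $c=A\beta\eta$, we get

$$\frac{1+\eta}c\|e\|_N^2\le\frac{4c}{A^2}\Delta\le\frac c2\Delta.\tag{6}$$

Now let $a=w-e/c$. By (4) and Young's inequality,

$$
\begin{aligned}
\langle(I-\mathsf S^\tau)ca,w\rangle_N&=c\langle(I-\mathsf S^\tau)a,a\rangle_N+\langle(I-\mathsf S^\tau)a,e\rangle_N\\
&\ge-\frac{\|e\|_N^2}{2c}-\frac{c\eta}2\|a\|_N^2\ \ge\ -\frac{1+\eta}c\|e\|_N^2-c\eta\|w\|_N^2 .
\end{aligned}
$$

By (4) again, the second part of $Q$ contributes at least $\frac c2\Delta-\frac{c\eta}2\|w\|_N^2$. Adding the two parts and using (6) and (2),

$$\mathbb E\langle Q_i,w\rangle_N\ge-\tfrac32A\beta\,\mathbb E\eta_i^2\,\|w\|_N^2\ge-\tfrac\mu2\|w\|_N^2.\tag{7}$$

*The subgradient terms.* For $k\ge2$, convexity and $\tilde u(0)=0$ give

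$$\alpha\langle s^k,w^k\rangle=\langle s^k,x^k-e^{-\theta}x^{k-1}\rangle\ge\tilde u(x^k)-e^{-\theta}\tilde u(x^{k-1}).$$

The step $k=1$ is the step of Lemma 13, with $s=s^1+\mu x^1$. Since $\langle s^1,x^1\rangle\ge0$, we have $\|s^1\|\le\|s\|\le3\lambda R$. Thus $\alpha\langle s^1,w^1\rangle\ge\tilde u(x^1)-3e^{-\theta}\lambda R^2$. Telescoping,

$$\alpha\sum_{k=1}^Ne^{\theta k}\langle s^k,w^k\rangle\ge-3\lambda R^2.\tag{8}$$

*Conclusion.* The indices $k\le0$ contribute at most $R^2/\alpha$ to $\|w\|_N^2$. So (5), (7) and (8) imply

$$\alpha\|w\|_N^2\le(2+6\lambda/\mu)R^2.$$

By (2), $\mathbb Ec_i=O(\beta/\sqrt q)$. Since $\alpha\ge\theta/2$, it follows that $\lambda=O(\beta)$.

The point $x^N=\alpha\sum_{k\le N}e^{-\theta(N-k)}w^k$ is a convex combination of the $w^k$. Hence

$$\|x^N\|^2\le\alpha e^{-\theta N}\|w\|_N^2\le Cqe^{-\theta N}R^2.$$

Finally, $\|w^N\|^2\le\|w\|_N^2=O(q^{3/2}R^2)$, and each $y_i^k$ is also a convex combination of the $w^j$. This gives the bound $B$. ∎

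**Lemma 14.** If $|S'|\ge m/2$ and $t\ge s_q/\sqrt q$, the delays $\tau_i=1+\lfloor\operatorname{dist}(i,S')/t\rfloor$ satisfy (2).

*Proof.* Let $\phi_i=\operatorname{dist}(i,S')$. Keeping only $j\in S'$ in the definition of $s_q$ gives $\mathbb E[\cosh(\phi_i/s_q)-1]\le2/q$.

Put $b_i=\max\{q^{-1/2},\phi_i/s_q\}$. Then $\mathbb E[\cosh b_i-1]\le3/q$ and $\theta\tau_i\le b_i/1000$. By convexity,

$$e^{\theta\tau_i}-1\le\frac{e^{b_i/2}-1}{500}\le\frac{2\sinh(b_i/2)}{500}.$$

Squaring and averaging gives at most $6/(500^2q)\le1/(3Aq)$. ∎

### B.3 Step 2: Cores and Contrast Maps

**Proof of Lemma 8(i).** *The core.* Let $\omega$ attain $\hat\sigma$. Define

$$\mathcal E(x)=\sum_{\{i,j\}}\omega_{ij}(x_i-x_j)^2,\qquad p_i=\frac1{2m}+\frac14\sum_j\omega_{ij},\qquad b=\frac1{20\hat\sigma^2}\le\frac15 .$$

Then $p$ is a probability vector. Consider the quadratic form $\mathcal H(x)=\mathcal E(x)-b\,\mathbb Ex_i^2$ on $L^2(p)$. Its spectrum lies in $[-2b,8]$. Testing on constants shows that its lowest eigenvalue $\eta$ is at most $-b$. All the other eigenvalues are nonnegative, because $\mathcal H\ge0$ on the hyperplane $\mathbb Ex_i=0$.

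The support of $\omega$ connects all the nodes. By Perron–Frobenius, the unit eigenvector $v$ for $\eta$ can therefore be taken positive. From $\mathcal H(v)\le-b$ we obtain

$$\mathbb Ev_i^2\ge1,\qquad\operatorname{Var}v\le\hat\sigma^2\mathcal E(v)\le\tfrac1{20}\mathbb Ev_i^2 .$$

Thus $\mathbb Ev_i\ge0.97(\mathbb Ev_i^2)^{1/2}$. By Chebyshev's inequality, the fraction of nodes with $v_i<1/2$ is at most $0.05/0.47^2<1/4$. So $S=[m]$ and $\pi_i=p_iv_i^2$ satisfy (C2).

The eigenvalue equation for $v$ gives the standard ground-state identity

$$\mathcal H(vx)-\eta\|vx\|_p^2=\sum_{\{i,j\}}\omega_{ij}v_iv_j(x_i-x_j)^2,$$

where $vx$ is the entrywise product. Put $\tilde\omega_{ij}=\omega_{ij}v_iv_j/9$ and $(\mathcal Lx)_i=\pi_i^{-1}\sum_j\tilde\omega_{ij}(x_i-x_j)$. The matrix $\mathcal L$ has range $1$ and is self-adjoint on $L^2(\pi)$. Its kernel consists of the constants, and its other eigenvalues lie in $[\gamma,1]$, where now $\gamma=b/9$.

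Let $n$ be the least odd integer that is at least $15/\sqrt\gamma$. Define a polynomial $P$ by

$$P(\sin^2\vartheta)=\frac{\sin n\vartheta}{n\sin\vartheta}.$$

It has degree $O(\hat\sigma)$ and satisfies

$$P(0)=1,\qquad|P(s)|\le\tfrac1{15}\sqrt{\gamma/s}\quad\text{for }0<s\le1.\tag{9}$$

Hence $K=P(\mathcal L)$ satisfies (C1).

*The contrast map.* The two endpoints of each edge evaluate their gradients at the same point:

$$\mathcal D(X)_i=\frac1{\pi_i}\sum_j\tilde\omega_{ij}\,\nabla(f_i-f_j)\Big(\frac{X_i+X_j}2\Big).$$

The common part $f$ cancels. The gradient in the $(i,j)$ term equals $\nabla h_i(X_i)-\nabla h_j(X_j)+\delta_{ij}$, where $\delta_{ji}=-\delta_{ij}$ and $\|\delta_{ij}\|\le\beta\|X_i-X_j\|$.

Thus $\mathcal D(X)=\mathcal L\nabla h(X)+\mathcal R(X)$, where for every array $Y$,

$$\langle\mathcal R(X),Y\rangle_\pi=\sum_{\{i,j\}}\tilde\omega_{ij}\langle\delta_{ij},Y_i-Y_j\rangle\le\beta\,\|\mathcal L^{1/2}X\|_\pi\|\mathcal L^{1/2}Y\|_\pi .$$

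It follows that $\Pi\mathcal R(X)=0$ and $\|\mathcal L^\dagger\mathcal R(X)\|_\pi\le\beta\gamma^{-1/2}\|\mathcal L^{1/2}X\|_\pi$.

Let $Q$ be the polynomial $(1-P(s))^2/s$, and define

$$\Gamma(X)=Q(\mathcal L)\,\mathcal D(KX)=(I-K)^2\big[\nabla h(KX)+\mathcal L^\dagger\mathcal R(KX)\big].$$

The first expression can be computed in $O(\hat\sigma)$ rounds. By (9),

$$\|\mathcal L^{1/2}KX\|_\pi=\|\mathcal L^{1/2}K(X-x)\|_\pi\le\frac{\sqrt\gamma}{15}\|X-x\|_\pi.$$

So the bracket is within $\frac{16}{15}\beta\|X-x\|_\pi$ of $\nabla h(x)$. Since $\|I-K\|_\pi\le16/15$ and $\Pi(I-K)=0$, (C3) follows. ∎

**Proof of Lemma 8(ii) and (iii).** *The core.* After symmetrizing, there is a symmetric matrix $M$ of range $t_\star$ with $\|M-J\|\le1/20$. For nonempty $S$, let $\eta(S)$ be the top eigenvalue of the principal submatrix $M_S$. By Weyl's inequality, $\eta(S)$ is within $1/20$ of $|S|/m$, and the other eigenvalues of $M_S$ have modulus at most $1/20$.

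Choose $S$ to maximize $\eta(S)-|S|/(2m)$, and write $\eta=\eta(S)$. Comparison with $[m]$ gives $|S|\ge4m/5$. Hence $|S|\ge2$ and $\eta\ge3/4$.

Let $v$ be the unit top eigenvector of $M_S$, and let $v'$ be $v$ with its $l$th entry set to zero. Maximality gives $\eta(S\setminus\{l\})\le\eta-1/(2m)$, so

$$\frac{1-v_l^2}{2m}\le v'^\top(\eta I-M_S)v'=(\eta-M_{ll})v_l^2\le1.1\,v_l^2 .$$

Therefore $\pi_l\triangleq v_l^2\ge1/(3m)$ on all of $S$, which gives (C2). The matrix

$$K=\eta^{-1}\operatorname{diag}(v)^{-1}M_S\operatorname{diag}(v)$$

has range $t_\star$ and satisfies $K\Pi=\Pi K=\Pi$. Also $\|K-\Pi\|_\pi=\|M_S/\eta-vv^\top\|\le1/15$, so (C1) holds.

*The contrast map.* Write $\nabla f_l(x)=Hx+\psi(x)+\nabla h_l(x)$. In case (ii), $\psi$ is $\beta'$-Lipschitz on the ball of Definition 2, with $\beta'=\beta$. In case (iii), take $H=0$, so that $\psi$ is globally $\beta'$-Lipschitz with $\beta'=L$.

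Let $n\ge0$ be the least integer with $15^n\ge\beta'/\beta$. With $\nabla F(X)=(\nabla f_l(X_l))_l$ and $X'=K^nX$, define

$$\Gamma(X)=(I-K)\big[\nabla F(KX')-K\nabla F(X')\big].$$

This takes $O((n+1)t_\star)$ rounds. The three parts of $\nabla f_l$ contribute to the bracket as follows.

- The linear part cancels exactly.
- The $\psi$ part is $[\psi(KX')-\psi(\Pi X)]-K[\psi(X')-\psi(\Pi X)]$. Its norm is at most $2\beta'15^{-n}\|X-x\|_\pi\le2\beta\|X-x\|_\pi$.
- The $h$ part is within $2\beta\|X-x\|_\pi$ of $(I-K)\nabla h(x)$.

This proves (C3). In case (ii), every entry of $X'$, $KX'$ and $\Pi X$ lies within $\sqrt{3m}\,\|X-x\|_\pi$ of $x$, so the stated restriction keeps them in the ball. ∎

### B.4 Step 3: Inner-Loop Convergence

**Lemma 15.** Let $x^k$ be the iterates of Algorithm 1 with the proxies and delays of Section 3, and let $B$ be as in Proposition 6. Then, for all $k\ge1$ and $n\ge0$,

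$$\|X^{k,n}-x^k\|_\pi\le61B\,2^{-n}.$$

The inequality in (C3) is needed only for $x=x^k$ and $\|X-x\|_\pi\le61B$.

*Proof.* Lemma 14 allows us to apply Proposition 6. We use induction on $k$.

*Accuracy of the input.* Suppose each $x^{k-j}$ is perturbed by $\epsilon_j$ in norm, and put $E=\sum_{j\ge1}j\epsilon_j$.

- Each $w^{k-j}$ moves by at most $E/\alpha$. Since $\mathbb Ec_i/\lambda\le\alpha/2$, the point $z^k$ moves by at most $3E$.
- Since $1-(1-\alpha)^\tau\le\alpha\tau$, the points $y_i^k$ and $y_i^{k-\tau_i}$ move by at most $2E$. So $p_i^k$ moves by at most $10\beta E$.
- Hence $Z_l^k$ moves by at most $3E+320\beta E/\lambda\le4E$.

The induction hypothesis and Minkowski's inequality give

$$\|Z^{k,n}-Z^k\|_\pi\le4\cdot61B\,2^{-n}\sum_{j\ge1}j2^{-9j}\le B\,2^{-n}.\tag{10}$$

Next, $\|z^k-x^0\|\le3B$. Also $\|p_i^k\|\le6\beta B$, because $\nabla g_i(x^0)=0$. So $\|Z^k-x^0\|_\pi\le4B$, and therefore

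$$\|(I-\Pi)V^{k,0}\|_\pi\le5B.\tag{11}$$

*The fixed point.* Put $Y^*=(I-\Pi)\nabla h(x^k)/\lambda$ and $U_l^*=Z_l^k-\nu_lY_l^*$. Then $\|Y^*\|_\pi\le\beta B/\lambda$. Since $\sum_l\pi_l\nu_l=1$,

$$Y_l^*+\Pi U^*=\Pi Z^k+\nabla(f_l-f_0)(x^k)/\lambda .$$

Comparing optimality conditions shows that $x^k=\operatorname{prox}_{f_l+r}(Y_l^*+\Pi U^*)$ for every $l\in S$.

*Contraction.* The recursion preserves $\Pi Y^{k,n}=0$ and $\Pi V^{k,n}=\Pi U^{k,n}$. On mean-zero arrays, $I-(I-K)^2$ has norm at most $1/5$.

Let $\xi_n$, $\upsilon_n$ and $\chi_n$ be the maxima over $0\le j\le n$ of

$$2^j\|X^{k,j}-x^k\|_\pi,\qquad2^j\|Y^{k,j}-Y^*\|_\pi,\qquad2^j\|(I-\Pi)V^{k,j}\|_\pi,$$

respectively, and set $\xi_{-1}=0$. By (10), $2^j\|U^{k,j}-U^*\|_\pi\le B+32\upsilon_n$ for $j\le n$.

Assume that $\xi_{n-1}\le61B$. Then (C1), (C3), (11) and the $2$-Lipschitz property of the proximal maps give

$$
\begin{aligned}
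\upsilon_n&\le\tfrac\beta\lambda B+\tfrac25\upsilon_n+\tfrac{16\beta}\lambda\xi_{n-1},\\
\chi_n&\le5B+\tfrac2{15}\chi_n+3(B+32\upsilon_n),\\
\xi_n&\le2(\upsilon_n+\chi_n+B+32\upsilon_n).
\end{aligned}
$$

The first two lines yield $\upsilon_n\le\frac\beta\lambda(2B+27\xi_{n-1})$ and $\chi_n\le14B+128\upsilon_n$. Since $\lambda\ge2\cdot10^4\beta$,

$$\xi_n\le30B+322\,\upsilon_n\le30.5\,B+\tfrac12\xi_{n-1}\le61B .$$

Induction on $n$ completes the proof. ∎

### B.5 Conclusion of the Proof

Suppose a run starts within distance $R_0$ of $x^\star$. Proposition 6 and Lemma 15 give

$$\|\hat x-x^\star\|\le Cq\,e^{-\theta N/2}R_0 .$$

Recall that $D\le3s_q\log m$. With a core of latency $t_0$, the distance bound therefore falls from $R_0$ to any $R_1\le R_0$ in

$$O\big((t_0\sqrt q+s_q)\log(mqR_0/R_1)\big)\tag{12}$$

rounds.

Once the distance is at most $\sqrt{\varepsilon/(4\beta)}$, agent $1$ performs the step of Lemma 13 with $f_0=f_1$ and $\lambda=6\beta$, and broadcasts the result. This gives an $\varepsilon$-solution in $O(D)$ further rounds. Parts (i) and (iii) now follow from (12) and Lemma 8(i) and (iii).

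For part (ii), the restriction in Lemma 8(ii) holds wherever Lemma 15 needs it, provided that

$$R_0+B+61\sqrt{3m}\,B\le R_f .$$

This is true when $R_0\le R_f/(C_0q\sqrt m)$, for a universal $C_0$. If $R$ exceeds this threshold, first reach the threshold using the core of Lemma 8(i). Then run the method again with the core of Lemma 8(ii). Applying (12) to each run gives the two terms of part (ii). ∎

## C THE METHOD OVER A SPANNING TREE

**Proof of Theorem 10.** *Implementation.* Let $S'$ be a ball of radius $t_{\rm med}$, with center $o$, that contains more than $m/2$ nodes. Set

$$a(i)=o,\qquad t=\max\{t_{\rm med},\lceil s_q/\sqrt q\rceil\},\qquad\tau_i=1+\lfloor\operatorname{dist}(i,S')/t\rfloor .$$

Then $\operatorname{dist}(i,o)\le2t\tau_i$, and Lemma 14 gives (2).

After the normalization (S.0), node $o$ performs one step of Algorithm 1 every $4t$ rounds. It sends each iterate down a shortest-path tree. Agent $i$ computes the $\nabla f_i$ terms of $p_i^k$ and times its reply to arrive at step $k$. This is possible because the round trip takes at most $4t\tau_i$ rounds. For $k\le\tau_i$ we have $p_i^k=0$, and no reply is needed.

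Replies due at the same step are added on the way up. Node $o$ computes the $\nabla f_o$ terms itself. Each link thus carries at most one vector per direction per step. By Proposition 6 and Lemma 13, $O(\sqrt q\,\Lambda)$ steps suffice.

*General graphs.* For the core of Lemma 8(ii),

$$|(K^n)_{ll'}-\pi_{l'}|\le15^{-n}\sqrt{\pi_{l'}/\pi_l}<\pi_{l'}\qquad\text{whenever }15^n>3m .$$

All entries of $K^n$ are then nonzero, so any two nodes of $S$ are within distance $nt_\star$. Since $|S|\ge4m/5$, we get $t_{\rm med}=O(t_\star\log m)$.

*Minor-free graphs.* We follow the line-embedding argument of Rabinovich (2003). It rests on the padded decomposition theorem (Klein et al., 1993; Abraham et al., 2014):

> For every $h$ there is $c_h>0$ with the following property. For every $\Delta>0$, a graph with no $K_h$ minor has a random partition into parts of diameter at most $\Delta$, such that each ball of radius $c_h\Delta$ lies in one part with probability at least $1/2$.

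If $t_{\rm med}>1$, take $\Delta=t_{\rm med}-1$. Every part then has at most $m/2$ nodes. Give each part an independent fair bit. Let $\phi_i$ be the bit of the part containing $i$, times the distance from $i$ to the complement of that part. Then $\phi\in\mathrm{Lip}$.

Consider the pairs $(i,j)$ in which the ball around $i$ lies in one part, $j$ lies in another part, and the two bits are $1$ and $0$. Their expected fraction is at least $1/16$, so the expected value of $\operatorname{Var}\phi$ is at least $(c_h\Delta)^2/32$. Hence $t_{\rm med}\le1+6\sigma/c_h$, and Proposition 4(a) finishes the proof. ∎

## D COMPARISON OF THE NETWORK PARAMETERS

**Proof of Proposition 4.**

(a) The matrix $J$ has range $D$, so $t_\star\le D$. If a diagonal matrix were within $1/20$ of $J$, averaging over permutations would give a multiple of $I$ with the same property. This is impossible, so $t_\star\ge1$.

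Let $\phi$ be the distance from an endpoint of a diameter. Then $\frac2{m^2}(\cosh(D/s_q)-1)\le1$, and so $D\le s_q\log(m^2+2)\le3s_q\log m$.

Summing the inequality that defines $\hat\sigma$ over the standard basis vectors gives $1-1/m\le2\hat\sigma^2$, so $\hat\sigma\ge1/2$.

The two bounds on $s_q$ follow from $\cosh x-1\ge x^2/2$, and from $\cosh x-1\le x^2$ for $|x|\le1$.

(b) Put $\chi=1/(1-\rho)$. A Chebyshev polynomial of $W$ gives $t_\star=O(\sqrt\chi)$. The Poincaré inequality

$$\operatorname{Var}x\le\frac\chi{2m}\sum_{i,j}W_{ij}(x_i-x_j)^2$$

gives $\hat\sigma^2\le\chi/2$.

For $s_q$ we use the argument of Aida and Stroock (1994). Center $\phi\in\mathrm{Lip}$, and put $M(\zeta)=\mathbb Ee^{\zeta\phi_i}$ for real $\zeta$. The Poincaré inequality for $x_i=e^{\zeta\phi_i/2}$ gives

$$M(\zeta)-M(\zeta/2)^2\le\tfrac14\chi\zeta^2M(\zeta).$$

If $\chi\zeta^2\le1$, then $\log M(\zeta)\le2\log M(\zeta/2)+\chi\zeta^2/3$. Iterating yields $\log M(\zeta)\le\frac23\chi\zeta^2$. At $\zeta^2=1/(2\chi q)$,

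$$\mathbb E\cosh\big(\zeta(\phi_i-\phi_j)\big)=M(\zeta)M(-\zeta)\le e^{2/(3q)}\le1+1/q .$$

Hence $s_q\le\sqrt{2\chi q}$.

For the bound in terms of distances, delete the entries of $J$ with $\operatorname{dist}(i,j)>20\bar D$. By Markov's inequality this changes $J$ by at most $1/20$ in Frobenius norm, so $t_\star\le20\bar D$. Applying Cauchy–Schwarz along a shortest path to each term of $\operatorname{Var}x=\frac12\mathbb E(x_i-x_j)^2$ gives $\hat\sigma\le\bar D$. Finally $\sigma\le\hat\sigma$, so (a) gives $s_q\le D+\bar D\sqrt{2q}$.

(c) It is known that $\hat\sigma^2\le C\sigma^2\log m$ (Montenegro and Tetali, 2006, §7.1; see also Olesker-Taylor and Zanetti, 2021, §1.2). These references define $\sigma$ through real-valued Lipschitz functions. The value is the same, because the variance is convex and the polytope of such functions with $\phi_1=0$ has integer vertices. Together with $\sigma\sqrt q\le s_q$, this proves (c). ∎
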